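# Linear Sketching of Gaussian Ridge Regression: Risk, Lower Bounds, and Staircases

Claude

*Autonomous unpublished manuscript*

## Abstract

We answer three questions about sketched ridge regression: (1) how well can one predict from a given linear sketch of the data matrix? (2) which sketch of a given size is best? and (3) how far from the best are the usual sketches? Our setting is the Gaussian random-effects model in proportional dimensions, with known variance components and a known, bounded feature covariance. A sketch is any collection of linear functionals of $X$ chosen without looking at $X$. The estimator is arbitrary, and also receives $Y$ and $X^\top Y$. We find the asymptotic Bayes prediction risk of every sketch. We then prove that the minimum is attained by a *staircase*, which stores each principal component for a number of datapoints that is monotone in its variance. For isotropic features the minimum solves a quadratic equation, and is attained by mixing the primal and full sketch estimators. For suitable correlated features, sketches of the form $LXR$ need arbitrarily many times more storage than a staircase.

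## 1 Introduction

Sketching replaces a large $n\times p$ data matrix $X$ by a smaller linear summary. For ridge regression, Liu and Dobriban (2020) analyzed primal sketches $LX$ and dual sketches $XR$. They found the limiting mean squared error (MSE) for orthogonal sketches of isotropic Gaussian data. Their primal estimator keeps $X^\top Y$ exact, so it turns into marginal regression as the sketch shrinks. These formulas describe particular estimators, and leave open how much more could be extracted from the same number of stored values.

Here we settle this question for linear summaries in a Gaussian model with known parameters. We allow any $D$ linear functionals of the $np$ entries of $X$, possibly chosen after seeing $Y$, followed by any estimator. We first show that the Bayes prediction risk of every such sketch is given, up to a vanishing error, by a matrix fixed point equation. A weighted ridge estimator attains it.

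Second, we minimize this risk over all sketches of size $D$. The minimum is attained by storing a Young diagram of entries of $X$, written in the eigenbasis of the population covariance. Mixing entries and adapting to $Y$ bring no asymptotic gain. Third, we compare the usual sketches with this optimum. For isotropic features, the primal sketch stores the right information, but its usual estimator can lose an unbounded factor in MSE. The dual sketch is strictly suboptimal at every aspect ratio and every storage fraction in $(0,1)$. For correlated features, each staircase shape is approximately forced by some covariance.

The main difficulty is that the matrices in the fixed point equation need not commute with each other or with the covariance. We handle this with a rearrangement argument whose combinatorial step comes from the Gale–Ryser theorem (see Marshall et al., 2011). The risk formula uses the score identity behind the van Trees inequality, and the resolvent comparison of Bandeira et al. (2023).

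Earlier lower bounds for sketched regression concern one-sided sketches. Pilanci and Wainwright (2016) and Sridhar et al. (2020) bound the error of estimators that see only $(LX,LY)$. Lacotte and Pilanci (2020) give rates for right sketches, and Kacham and Woodruff (2022) bound the size of oblivious sketching matrices for ridge regression. The closest exact optimality result is due to Epperly and Webber (2026). They show that a random orthonormal $L$ is minimax over worst-case data, with the estimator fixed to be sketch-and-solve least squares. General linear functionals have been studied for low-rank matrix problems, where the bounds concern orders of magnitude (Li and Woodruff, 2016; Kacham and Woodruff, 2023). We know of no earlier sharp optimization of regression risk over all linear sketches and all estimators.

Among upper bounds, Wang et al. (2018) compare the primal (Hessian) and full sketches for ridge regression. Patil and LeJeune (2024) derive risks for asymptotically free one-sided sketches. The idea of combining the primal and full sketch estimators appears, for least squares, in Ahfock et al. (2021).

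Section 2 gives the risk of a general sketch, and Section 3 finds the optimal one. Section 4 treats primal, dual and two-sided sketching. All proofs are in the Appendix.

## 2 Linear sketches

Let $Y=X\beta+\varepsilon$, where $X$ has iid $\mathcal N(0,\Sigma)$ rows, $\beta\sim\mathcal N(0,\alpha^2I_p/p)$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$, all independent. The parameters $\alpha,\sigma>0$ and $\Sigma\succ0$ are known. We normalize $\operatorname{tr}\Sigma=p$ and write $v=\alpha^2+\sigma^2$. The loss is the excess prediction error $(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta)$, whose mean is the MSE when $\Sigma=I$. Constants $C$ depend only on $\alpha$, $\sigma$, and an upper bound for $\|\Sigma\|$, $p/n$ and $n/p$.

The class of linear sketches is unchanged by an invertible change of features. We therefore pass to standardized principal components. **From now on, $X$ has iid standard normal entries, the loss is $\|\hat\beta-\beta\|^2$, and**
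$$\beta\sim\mathcal N(0,\Pi),\qquad \Pi=\operatorname{diag}(\pi_1,\dots,\pi_p),$$
where $\pi_1\ge\dots\ge\pi_p$ are the eigenvalues of $\alpha^2\Sigma/p$.

A *sketch of size $D$* records $Y$, $X^\top Y$, and at most $D$ further linear functionals of $X$, which may depend measurably on $Y$. Equivalently, it records $Y$ and the orthogonal projection $A=P_VX$ onto a subspace $V=V(Y)$ of $\mathbb R^{n\times p}$ with
$$V\supset\{Yb^\top:b\in\mathbb R^p\},\qquad \dim V\le D+p. \tag{1}$$
Let $\mathcal R(V)$ be the smallest risk of any estimator based on $(Y,A)$. Let $\mathcal R^*(D)$ be its infimum over sketches of size $D$. Our lower bounds extend to randomized sketches by conditioning on the seed.

For a fixed subspace $V$, let $Z_V=P_VZ$, where $Z$ is a standard Gaussian $n\times p$ matrix. Define
$$S(M)=\mathbb E[Z_VMZ_V^\top],\qquad S^*(N)=\mathbb E[Z_V^\top NZ_V],$$
$$K=vI_n-S(\Pi),\qquad \Lambda=\Pi^{-1}+\frac{nI_p-S^*(I_n)}{v}.$$

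**Theorem 2.1 (Risk of a linear sketch).** *For every subspace $V$, the equations*
$$G^{-1}=\Lambda+S^*(H),\qquad H^{-1}=K+S(G) \tag{2}$$
*have a unique positive definite solution. Put $r(V)=\operatorname{tr}G$. In the model above, every sketch satisfies*
$$|\mathcal R(V)-\mathbb E\,r(V(Y))|\le Cp^{-1/4}.$$
*Moreover, the weighted ridge estimator*
$$\hat\beta=(\Lambda+A^\top K^{-1}A)^{-1}X^\top Y/\sigma^2 \tag{3}$$
*has risk at most $\mathcal R(V)+Cp^{-1/2}$.*

**Understanding the weights.** The unstored part of $X$ has two effects. It acts as extra noise, raising the noise covariance from $\sigma^2I$ to $K$. It also carries information through $X^\top Y$, raising the prior precision from $\Pi^{-1}$ to $\Lambda$.

**Structure of the proof.** The posterior is not Gaussian, because the covariance of the unstored signal depends on $\beta$. In Section A.1 we show that its score is nevertheless nearly linear in $\beta$, uniformly over sketches. This reduces the risk to the trace of a random resolvent.

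## 3 Staircases

Take integers $n\ge n_1\ge\dots\ge n_p\ge1$. The corresponding *staircase* stores the entries $X_{ij}$ with $i<n_j$, and has size $\sum_j(n_j-1)$. In statistical terms, it is a monotone missing-data pattern for the principal components.

Counting $X^\top Y$, column $j$ is measured $n_j$ times. Let $d_i=\#\{j:n_j\ge i\}$ be the row lengths of the resulting diagram, and put
$$f(q,\theta)=\frac{q^2\theta}{1+q\theta},\qquad g(u)=\frac1{v-u}-\frac1v.$$
For a staircase, (2) reduces to scalar equations in $U\in[0,\alpha^2]^p$, with the convention $U_0=0$:
$$U_k=\sum_{j\le k}f(\pi_j,\theta_j(U)),\qquad \theta_j(U)=\frac nv+\sum_{i\le n_j}g(U_{d_i}). \tag{4}$$
These have a unique solution, and the value of $r$ is
$$r(n_1,\dots,n_p)=\alpha^2-U_p=\sum_{j=1}^p\frac1{1/\pi_j+\theta_j(U)}. \tag{5}$$
We verify these facts in Section A.2. Our main result is the following.

**Theorem 3.1 (Staircases are optimal).** *Consider the model of Section 2, and an integer $D\ge0$.*

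*(a) For every subspace $V$ satisfying (1) with $Y\ne0$, some staircase of size at most $D+p$ has $r(n_1,\dots,n_p)\le r(V)$.*

*(b) The optimal risk over all sketches of size $D$ and all estimators satisfies*
$$\Big|\mathcal R^*(D)-\min_{\sum_j(n_j-1)\le D}r(n_1,\dots,n_p)\Big|\le Cp^{-1/4}.$$
*A minimizing staircase, with the estimator (3), attains this value up to $Cp^{-1/4}$.*

**Why a staircase?** The number $U_d$ is the variance explained by the first $d$ estimated coefficients. A datapoint stored to length $d$ adds precision $g(U_d)$ to each of them. Thus an entry is worth more in a longer row, which favors nested rows. On the other hand, precision is worth less on a weak feature, which favors stopping some rows early.

**Structure of the proof.** We diagonalize the explained covariance $\Pi-G$ and its image under $S$. In these two bases, $V$ gives a fractional sampling pattern. We push this pattern into a corner, and then align it with $\Pi$. The result is a subsolution of (4), which suffices because (4) is monotone. Part (a) is an exact inequality in every dimension.

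**Scope.** We count stored numbers rather than arithmetic operations. Sketches that adapt to $X$, such as leverage score sampling and iterative methods, are outside the class. The lower bound also applies when $\Sigma$ is unknown, but attaining it uses $\Sigma$.

## 4 Primal and dual sketching

### 4.1 Isotropic features

Let $L$ be an $m\times n$ matrix with orthonormal rows, independent of the data. The primal and full sketch estimators of Liu and Dobriban (2020) are
$$\hat\beta_p(\lambda)=(X^\top L^\top LX+n\lambda I)^{-1}X^\top Y,\qquad \hat\beta_f(\lambda)=(X^\top L^\top LX+n\lambda I)^{-1}X^\top L^\top LY.$$

To measure how far a subspace is from a primal sketch, set
$$T=S(I_p)/p,\qquad \kappa(V)=\operatorname{tr}[T(I-T)]/n.$$
Expanding the square shows that $np\,\kappa(V)$ is the squared Hilbert–Schmidt distance between $P_V$ and the map $X\mapsto TX$. So $\kappa$ vanishes exactly for primal sketches.

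**Theorem 4.1 (Isotropic optimum).** *In the model of Section 2, let $\Sigma=I$, $p/n\to\gamma\in(0,\infty)$ and $D/(np)\to\xi\in[0,1]$.*

*(a) The optimal risk $\mathcal R^*(D)$ converges to the unique positive solution $M^*$ of*
$$\frac1M=\frac1{\alpha^2}+\frac1\gamma\left(\frac{1-\xi}{\sigma^2+\alpha^2}+\frac{\xi}{\sigma^2+M}\right). \tag{6}$$

*(b) If $m/n\to\xi$, then $M^*$ is the limiting MSE of*
$$\omega\hat\beta_p(\lambda)+(1-\omega)\hat\beta_f(\lambda),\qquad \omega=\frac{\sigma^2}{v},\quad \lambda=\frac{p\sigma^2}{n\alpha^2}+\Big(1-\frac mn\Big)\omega.$$
*This part also holds for non-Gaussian $\beta,\varepsilon$ with the same means and covariances.*

*(c) Uniformly over sketches of size $D$,*
$$\mathcal R(V)\ge M^*+\frac{\alpha^4(M^*)^2}{\gamma v^2(\alpha^2+\gamma v)}\,\mathbb E\kappa(V)-o(1).$$

The proof is in Section A.3.

**Marginal regression.** At $\xi=0$, we get $M^*=\alpha^2-\alpha^4/(\alpha^2+\gamma v)$. This is the MSE that Liu and Dobriban found for tuned marginal regression. Hence no $o(np)$ further linear measurements of the kind considered here can improve on it.

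**Dual sketching.** A dual sketch with $d\sim\xi p$ columns has $\kappa\to\xi(1-\xi)$. For $0<\xi<1$ it is therefore strictly suboptimal, whatever the estimator. This holds even when $p$ is much larger than $n$.

**Size of the improvement.** Take $\alpha=1$, $\gamma<1$ and $\xi=\gamma(1-\gamma)$, and let $\sigma\to0$ after $n\to\infty$. Then $M^*\to\gamma^2/(1+\gamma^2)$. The orthogonal primal, dual and full sketch estimators of the same size all have limiting MSE at least $\gamma-O(\gamma^2)$, for every $\lambda$ (Section A.3). So the mixture in (b) beats the best of the three by a factor that is unbounded as $\gamma\to0$.

### 4.2 Correlated features

Could a smaller family of shapes replace the staircases in Theorem 3.1? The next result shows that no open set of limiting shapes can be dropped. The matrix $S^*(I_n)$ counts the measurements spent on each feature direction. For a staircase it equals $\operatorname{diag}(n_j)$.

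**Theorem 4.2 (Every shape is needed).** *Let $\nu:[0,1]\to[0,1]$ be nonincreasing, and let $\eta>0$. There is a sequence of models with $\alpha=\sigma=1$, bounded $\|\Sigma\|$ and $p/n\to\gamma\in(0,\infty)$ with the following property. For $D=\lfloor np\int_0^1\nu\rfloor$, every sequence of sketches of size $D$ with $\mathcal R(V)-\mathcal R^*(D)\to0$ satisfies*
$$\limsup\ \frac1p\,\mathbb E\big\|S^*(I_n)/n-\operatorname{diag}(\nu(j/p))\big\|_F^2\le\eta.$$

A *two-sided sketch* stores an $m\times d$ matrix $LXR$, where $m\le n$ and $d\le p$, along with $Y$ and $X^\top Y$. The matrices $L$ and $R$ may depend on $\Sigma$ and $Y$. This class contains primal and dual sketches.

**Theorem 4.3 (Cost of two-sided sketching).** *For every $B\ge1$, there are $\xi,\delta>0$ and a sequence of models with $n=p$, fixed $\alpha,\sigma$ and bounded $\|\Sigma\|$ with the following property. For large $p$, an L-shaped staircase of size at most $\xi np$ has Bayes risk at least $\delta$ below that of every two-sided sketch with $md\le B\xi np$.*

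**About the proofs.** They are in Sections A.4 and A.5. In the first, a few strong features make $g$ nearly constant, so that the problem becomes classical water-filling. The second uses a weak signal. Its separation is large in storage, while $\delta$ is small.

## A Appendix

Write $Z_\perp=Z-Z_V$, and define $\bar S,\bar S^*$ from $Z_\perp$ in the same way as $S,S^*$. All four maps preserve the positive semidefinite order. Since $Z_V$ and $Z_\perp$ are independent,
$$S(M)+\bar S(M)=\operatorname{tr}(M)I_n,\qquad S^*(N)+\bar S^*(N)=\operatorname{tr}(N)I_p.$$
In particular, $K=\sigma^2I+\bar S(\Pi)\succeq\sigma^2I$ and $\Lambda=\Pi^{-1}+\bar S^*(I)/v\succeq\Pi^{-1}$. We use $\pi_1\le C/p$ throughout, and write $e_j$ for standard basis vectors.

### A.1 Proof of Theorem 2.1

We need two published facts. Let $W$ be a centered real symmetric Gaussian matrix, and let $Q\succ0$ be deterministic.

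1. The equation $M=(Q+\mathbb E[WMW])^{-1}$ has exactly one solution with positive definite real part. It is the limit of the fixed point iteration started at $I$. This is Theorem 2.1 of Helton et al. (2007), applied to $Q/2$ and the map $M\mapsto Q/2+\mathbb E[WMW]$.

2. If $\operatorname{Cov}(W)$ is the covariance matrix of the entries of $W$, this solution satisfies
$$\|\mathbb E(\mathrm iQ-W)^{-1}+\mathrm iM\|\le\|\operatorname{Cov}(W)\|\,\|\mathbb EW^2\|\,\|Q^{-1}\|^5.$$
This is Theorem 2.8 of Bandeira et al. (2023). The Stieltjes transform of their free model at $\mathrm iQ$ equals $-\mathrm iM$, by its quadratic equation (Haagerup and Thorbjørnsen, 2005) and uniqueness.

**Step 1: The resolvent.** For any $A$, $K\succeq\sigma^2I$ and $\Lambda\succeq\Pi^{-1}$, let
$$\hat G=(\Lambda+A^\top K^{-1}A)^{-1},\qquad \Phi(A,K,\Lambda)=\operatorname{tr}\hat G.$$
Since $\hat GA^\top K^{-2}A\hat G\preceq\hat G/\sigma^2$, we have
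$$\|\hat G\|\le C/p,\qquad \|\hat GA^\top K^{-1}\|^2\le C/p. \tag{7}$$
The gradients of $\Phi$ in its three arguments are $-2K^{-1}A\hat G^2$, $K^{-1}A\hat G^2A^\top K^{-1}$ and $-\hat G^2$. The domain is convex, so with $\|\cdot\|_1$ the trace norm,
$$|\Phi(A,K,\Lambda)-\Phi(A',K',\Lambda')|\le\frac Cp\|A-A'\|_F+\frac Cp\|K-K'\|_1+\frac C{p^2}\|\Lambda-\Lambda'\|_1. \tag{8}$$

For fixed $V$, apply the two facts to
$$W=p^{-1/2}\begin{pmatrix}0&Z_V^\top\\Z_V&0\end{pmatrix},\qquad Q=\operatorname{diag}(\Lambda/p,K).$$
The iteration preserves real, positive definite, block diagonal matrices. Writing $M=\operatorname{diag}(pG,H)$ turns its equation into (2). This proves existence and uniqueness.

We have $\|\operatorname{Cov}(W)\|\le2/p$, $\|\mathbb EW^2\|\le C$ and $\|Q^{-1}\|\le C$. The upper left block of $(\mathrm iQ-W)^{-1}$ is $-\mathrm ip\hat G$, evaluated at $A=Z_V$. Hence
$$|\mathbb E\Phi(Z_V,K,\Lambda)-r(V)|\le C/p. \tag{9}$$

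The actual design is not independent of $V(Y)$, so we use a coupling. Let $v_\beta=\sigma^2+\|\beta\|^2$, and let $(Z,\varepsilon')$ be a copy of $(X,\varepsilon)$ independent of everything else. By Gaussian conditioning given $\beta$, the matrix
$$X'=Z+(Y-Z\beta-\varepsilon')\beta^\top/v_\beta$$
has the same joint law with $(Y,\beta)$ as $X$ does. Also $\mathbb E\|X'-Z\|_F^2\le2n$. Now (8), and (9) applied conditionally on $Y$, give for $A=P_VX$
$$|\mathbb E\operatorname{tr}\hat G-\mathbb E\,r(V(Y))|\le Cp^{-1/2}. \tag{10}$$

**Step 2: The posterior score.** Condition on $Y=y$, which fixes $V$. The joint density of $(\beta,X)$ is then proportional to their prior density times $\exp(-\|y-X\beta\|^2/2\sigma^2)$. Integrating out $X-A$ shows that the posterior density of $\beta$ is proportional to
$$\mathcal N(\beta;0,\Pi)\,\mathcal N(y-A\beta;0,K_\beta),\qquad K_\beta=\sigma^2I+\bar S(\beta\beta^\top).$$
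Put $w=K_\beta^{-1}(y-A\beta)$ and $B_j=\bar S(e_j\beta^\top)$. The gradient $s$ of the log posterior has coordinates
$$s_j=(A^\top w-\Pi^{-1}\beta)_j+w^\top B_jw-\operatorname{tr}(K_\beta^{-1}B_j).$$

For fixed $V$ and $\beta$, the vectors $Y$ and $K_\beta^{-1}(Y-(P_VX)\beta)$ are jointly Gaussian. Their covariances are $v_\beta I$ and $K_\beta^{-1}$, and their cross-covariance is $I$. The law of $X$ given $(Y,\beta)$ does not depend on how $V$ is chosen. So, given $(y,\beta)$,
$$h:=w-y/v_\beta\sim\mathcal N(0,K_\beta^{-1}-I/v_\beta).$$
This covariance is at most $I/\sigma^2$.

By (1), $Z_\perp^\top y=0$. Therefore $B_jy=B_j^\top y=0$ and $K_\beta y=Ky=\sigma^2y$. Also $\operatorname{tr}B_j=(\bar S^*(I)\beta)_j$. It follows that
$$s=A^\top w-\Pi^{-1}\beta-\bar S^*(I)\beta/v_\beta+\zeta,\qquad \zeta_j=h^\top B_jh-\mathbb E[h^\top B_jh\mid y,\beta].$$
Next, $w=K^{-1}(y-A\beta)-K^{-1}(K_\beta-K)h$ and $A^\top K^{-1}y=X^\top y/\sigma^2$. With $\hat\beta$ as in (3), we obtain
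$$\hat Gs=\hat\beta-\beta+\rho, \tag{11}$$
where
$$\rho=\hat G\zeta+\Big(\frac1v-\frac1{v_\beta}\Big)\hat G\bar S^*(I)\beta-\hat GA^\top K^{-1}(K_\beta-K)h.$$

**Step 3: The remainder.** We show that $\mathbb E\|\rho\|^2\le Cp^{-1/2}$.

Let $P_\perp=I-P_V$. Since $(B_j)_{ab}=\langle e_ae_j^\top,P_\perp(e_b\beta^\top)\rangle$, we have $\sum_j\|B_j\|_F^2\le n\|\beta\|^2$. The variance formula for Gaussian quadratic forms gives $\mathbb E\|\zeta\|^2\le2n\alpha^2/\sigma^4$. By (7), the first term of $\rho$ has mean square at most $C/p$.

The same bound holds for the second term. Indeed, $\|\bar S^*(I)\|\le n$ and $\mathbb E[(\|\beta\|^2-\alpha^2)^2\|\beta\|^2]\le C/p$.

By (7) and the conditional law of $h$, the third term has mean square at most $(C/p)\,\mathbb E\|K_\beta-K\|_F^2$. To bound this, first fix $y$ and draw $\beta$ from its prior. Let $P^{ab}$ be the $p\times p$ block of $P_\perp$ linking rows $a$ and $b$. Then
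$$(K_\beta-K)_{ab}=\beta^\top P^{ab}\beta-\operatorname{tr}(P^{ab}\Pi).$$
The sum of the variances of these entries is at most $2\pi_1^2\sum_{a,b}\|P^{ab}\|_F^2\le2\pi_1^2np\le C$, uniformly in $y$.

In the model, given $\beta$, the direction of $Y$ is uniform and independent of its length $\sqrt{v_\beta}\,\chi_n$. The density of this length is bounded by a constant, uniformly in $\beta$ and $n$. Integrating over lengths up to $2\sqrt{vn}$ therefore contributes at most $C\sqrt n$ to $\mathbb E\|K_\beta-K\|_F^2$. Larger lengths have exponentially small probability, and $\|K_\beta-K\|_F^2\le n(\|\beta\|^2+\alpha^2)^2$ always. By Cauchy–Schwarz they contribute at most $C$. This proves the claim.

**Step 4: Conclusion.** Let $\bar\beta=\mathbb E[\beta\mid Y,A]$. The posterior is a Gaussian density times a bounded smooth function with polynomially bounded gradient. Integration by parts thus gives
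$$\mathbb E[s\mid Y,A]=0,\qquad \mathbb E[s(\bar\beta-\beta)^\top\mid Y,A]=I.$$
By (11), the first identity says that $\hat\beta-\bar\beta=-\mathbb E[\rho\mid Y,A]$. So $\hat\beta$ has excess risk at most $Cp^{-1/2}$. The second identity gives
$$\mathbb E\operatorname{tr}\hat G=\mathcal R(V)+\mathbb E\langle\rho,\bar\beta-\beta\rangle.$$
The last term is at most $Cp^{-1/4}$ in absolute value, and (10) completes the proof. ∎

### A.2 Proof of Theorem 3.1

Let $(G,H)$ solve (2), and put $F=\Pi-G$. Since $G^{-1}\succeq\Pi^{-1}$, we have $0\preceq F\preceq\Pi$ and $0\preceq S(F)\preceq\alpha^2I$. Equations (2) become $H^{-1}=vI-S(F)$ and
$$G^{-1}=\Pi^{-1}+\Theta,\qquad \Theta=\frac nvI+S^*\big(g(S(F))\big). \tag{12}$$
The function $g$ is nonnegative, increasing and convex on $[0,\alpha^2]$. In particular $\Theta\succ0$, and the Woodbury identity gives
$$F=\Pi(\Pi+\Theta^{-1})^{-1}\Pi,\qquad F^{-1}=\Pi^{-1}+\Pi^{-1}\Theta^{-1}\Pi^{-1}. \tag{13}$$

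**Step 1: The staircase equations.** Apply Gram–Schmidt to $Y,e_1,\dots,e_{n-1}$, which are almost surely linearly independent, to get $o_1,\dots,o_n$. The subspace of a staircase is spanned by the matrices $o_ie_j^\top$ with $i\le n_j$.

Write (4) as $U=\Psi(U)$. The map $\Psi$ is continuous and coordinatewise monotone, and sends $[0,\alpha^2]^p$ into itself. Iterating from zero gives a fixed point. Direct substitution shows that any fixed point gives a solution of (2), namely
$$G=\operatorname{diag}\Big(\frac1{1/\pi_j+\theta_j(U)}\Big),\qquad H=\sum_i\frac{o_io_i^\top}{v-U_{d_i}}.$$
Here $U_k=\sum_{j\le k}(\pi_j-G_{jj})$. So the fixed point is unique, and (5) holds.

Iterating $\Psi$ from a subsolution gives an increasing sequence that converges to the fixed point. Hence, for $U\in[0,\alpha^2]^p$,
$$U\le\Psi(U)\quad\Longrightarrow\quad r(n_1,\dots,n_p)\le\alpha^2-U_p. \tag{14}$$
Given a general $V$, we now construct a staircase and a subsolution with $U_p=\operatorname{tr}F$.

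**Step 2: Reduction to scalars.** Let $b_1,\dots,b_p$ be an orthonormal eigenbasis of $F$, with eigenvalues $x_j>0$. Put $q_j=b_j^\top\Pi b_j$ and $t_j=b_j^\top\Theta b_j$. By Cauchy–Schwarz,
$$b_j^\top\Pi^{-1}b_j\ge\frac1{q_j},\qquad b_j^\top\Pi^{-1}\Theta^{-1}\Pi^{-1}b_j\ge\frac{(b_j^\top\Pi^{-1}b_j)^2}{t_j}.$$
So (13) gives $1/x_j\ge1/q_j+1/(q_j^2t_j)$, that is,
$$x_j\le f(q_j,t_j). \tag{15}$$

Let $a_1,\dots,a_n$ be an orthonormal eigenbasis of $S(F)$, with eigenvalues $u_1\ge\dots\ge u_n$. Define
$$c_{ij}=\mathbb E(a_i^\top Z_Vb_j)^2=\|P_V(a_ib_j^\top)\|_F^2\in[0,1].$$
From the definitions of $S$ and $\Theta$,
$$\sum_{i,j}c_{ij}=\dim V,\qquad u_i=\sum_jc_{ij}x_j,\qquad t_j=\frac nv+\sum_ic_{ij}g(u_i).$$

**Step 3: Pushing into a corner.** Set $n_j=\lceil\sum_ic_{ij}\rceil\le n$. By (1), $\sum_ic_{ij}=\mathbb E\|Z_Vb_j\|^2\ge1$. Relabel the $b_j$ so that $n_1\ge\dots\ge n_p$. The resulting staircase has size $\sum_j(n_j-1)\le\dim V\le D+p$.

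Put $U_k=x_1+\dots+x_k\in[0,\alpha^2]$. For every $\ell\le n$,
$$\sum_{i\le\ell}u_i\le\sum_j\min(\ell,n_j)\,x_j=\sum_{i\le\ell}U_{d_i}.$$
Both $u_i$ and $U_{d_i}$ are nonincreasing in $i$. Increasing convex functions preserve weak majorization, so $\sum_{i\le\ell}g(u_i)\le\sum_{i\le\ell}g(U_{d_i})$ for every $\ell$.

For fixed $j$, the weights $c_{ij}$ lie in $[0,1]$ and sum to at most $n_j$. Therefore
$$t_j\le\frac nv+\sum_{i\le n_j}g(u_i)\le\theta_j(U). \tag{16}$$
Note that $\theta_j=\theta_j(U)$ is nonincreasing in $j$.

**Step 4: Aligning with $\Pi$.** Fix $k$. Since $f$ increases in its second argument, (15) and (16) give
$$U_k\le\sum_{j\le k}f(q_j,\theta_j).$$
The derivative $\partial_qf(q,\theta)=1-(1+q\theta)^{-2}$ is nonnegative and increasing in both variables. Monotonicity in $\theta$ implies that the sum does not decrease when we sort $q_1,\dots,q_k$ into $q'_1\ge\dots\ge q'_k$.

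The numbers $\mu_j=\partial_qf(q'_j,\theta_j)$ are nonnegative and nonincreasing. Set $\mu_{k+1}=0$. Convexity in $q$ and summation by parts give
$$\sum_{j\le k}\big[f(\pi_j,\theta_j)-f(q'_j,\theta_j)\big]\ge\sum_{j\le k}\mu_j(\pi_j-q'_j)=\sum_{\ell\le k}(\mu_\ell-\mu_{\ell+1})\sum_{j\le\ell}(\pi_j-q'_j).$$
Each inner sum is nonnegative by Ky Fan's maximum principle, since the $q'_j$ are diagonal entries of $\Pi$ in an orthonormal basis.

Thus $U_k\le\Psi_k(U)$ for all $k$. By (14),
$$r(n_1,\dots,n_p)\le\alpha^2-\operatorname{tr}F=r(V).$$
This proves (a).

**Step 5: Removing the rounding.** Delete at most $p$ corner cells to get a staircase of size at most $D$. This replaces its subspace by one of codimension at most $p$ inside it. The projected Gaussian matrix changes by at most $p$ in mean squared Frobenius norm. The matrices $K$ and $\Lambda$ increase by positive semidefinite matrices of trace at most $p\pi_1$ and $p/v$. By (8) and (9), $r$ changes by at most $Cp^{-1/2}$.

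So, for any sketch of size $D$, the value $r(V(Y))$ is almost surely at least the minimum in (b), less $Cp^{-1/2}$. Theorem 2.1 gives the lower bound on $\mathcal R^*(D)$. Applying it to a minimizing staircase gives the upper bound and its attainment. ∎

### A.3 Proof of Theorem 4.1

**Lower bound.** We work at finite $n$, with $\gamma=p/n$ and $\xi=\min\{1,(D+p)/(np)\}$. Write $\phi(M)$ for the right side of (6). The function $M\phi(M)$ increases strictly from $0$ to $\infty$. So the root $M^*$ is unique, and it is continuous in $(\gamma,\xi)$.

Let $r=r(V)$ and $a=\alpha^4/(\alpha^2+\gamma v)$. Since $\Theta\succeq(n/v)I$, we have $F\succeq(a/p)I$, and so $r+a\le\alpha^2$. Also $0\preceq T\preceq I$, and
$$H^{-1}=(\sigma^2+r)I+\bar S(F)\succeq(\sigma^2+r)I+a(I-T).$$
Inverting, and using $\sigma^2+r+a\le v$, gives
$$H\preceq\frac I{\sigma^2+r}-\frac a{v^2}(I-T).$$

Now take the trace of the first equation in (2). We use $\operatorname{tr}G^{-1}\ge p^2/r$, $\operatorname{tr}S^*(H)=p\operatorname{tr}(HT)$, and $\operatorname{tr}T=n\xi_V$ with $\xi_V=\dim V/(np)\le\xi$. The result is
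$$\frac1r\le\frac1{\alpha^2}+\frac1\gamma\Big(\frac{1-\xi_V}v+\frac{\xi_V}{\sigma^2+r}\Big)-\frac{a\kappa}{\gamma v^2}\le\phi(r)-\frac{a\kappa}{\gamma v^2}.$$
In particular $r\phi(r)\ge1$, so $r\ge M^*$ and $\phi(r)\le1/M^*$. Therefore
$$r-M^*\ge\frac{a\kappa\,rM^*}{\gamma v^2}\ge\frac{a\kappa\,(M^*)^2}{\gamma v^2}.$$
Theorem 2.1 now gives (c), and the lower bound in (a).

**Attainment.** Complete $L$ to an orthogonal matrix and rotate the data. This gives blocks $(X_1,Y_1)=(LX,LY)$ and $(X_2,Y_2)$, with $m$ and $n'=n-m$ rows. The estimator in (b) is
$$Q\big(X_1^\top Y_1/\sigma^2+X_2^\top Y_2/v\big),\qquad Q^{-1}=X_1^\top X_1/\sigma^2+(p/\alpha^2+n'/v)I.$$
Its error is $Q\psi$, where
$$\psi=X_1^\top L\varepsilon/\sigma^2+(X_2^\top Y_2-n'\beta)/v-p\beta/\alpha^2.$$
The three terms are uncorrelated given $X_1$. Since $\mathbb E(X_2^\top X_2-n'I)^2=n'(p+1)I$,
$$\mathbb E[\psi\psi^\top\mid X_1]=Q^{-1}+\frac{n'\alpha^2}{pv^2}I.$$
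This uses only the first two moments of $\beta$ and $\varepsilon$. The MSE is thus $\mathbb E\operatorname{tr}Q+O(1/p)$.

By the Marchenko–Pastur theorem, for $c>0$ the quantity $\mathbb E\operatorname{tr}(X_1^\top X_1/\sigma^2+pcI)^{-1}$ tends to the positive root of $1/M=c+(\xi/\gamma)/(\sigma^2+M)$. With $c=1/\alpha^2+(1-\xi)/(\gamma v)$, this is (6). This proves (b), and taking $m=\min(n,\lfloor D/p\rfloor)$ completes (a). ∎

**The comparison in Section 4.1.** Take $\alpha=1$ and $\xi=\gamma(1-\gamma)$. As $\sigma\to0$, the root of (6) tends to $(\gamma-\xi)/(1+\gamma-\xi)=\gamma^2/(1+\gamma^2)$.

1. The full sketch estimator lies in the row space of $LX$, which is independent of $\beta$. Its limiting MSE is at least $1-\xi/\gamma=\gamma$.

2. After rotating the features, a dual sketch is a staircase with $n_j=1$ for a fraction $1-\xi$ of the columns. By (5), its limiting Bayes risk is at least $(1-\xi)\gamma/(1+\gamma)$.

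3. Liu and Dobriban (2020) show that the limiting squared bias of $\hat\beta_p(\lambda)$ is
$$[(\lambda+\xi-1)^2+c]\int(\xi x+\lambda)^{-2}\,d\mu(x),\qquad c=\gamma(1-\xi),$$
where $\mu$ is a Marchenko–Pastur law of mean one. By Jensen's inequality, this is at least $\min_{t>0}[(t-1)^2+c]/t^2=c/(1+c)$.

Each of the three bounds is $\gamma-O(\gamma^2)$.

### A.4 Proof of Theorem 4.2

Take $\alpha=\sigma=1$, so that $v=2$, $g(1)=1/2$, and $g'\le1$ on $[0,1]$. Let $p/n\to\gamma\le1/4$, $k=\lfloor\gamma p\rfloor$ and $\nu_j=\nu(j/p)$. Set
$$1/\pi_j=n(1-\nu_j/2)\qquad(j>k).$$
Give $\pi_1,\dots,\pi_k$ the common value that makes $\sum_j\pi_j=1$. These $k$ values sum to at least $1-2p/n$, so each exceeds $2/n$ for large $p$. Thus the $\pi_j$ are nonincreasing, and $\|\Sigma\|=p\pi_1$ is bounded.

**Any sketch.** Put $\Delta=S^*(I)/n-\operatorname{diag}(\nu_j)$. Then $\|\Delta\|\le1$ and $\operatorname{tr}\Delta\le1+p/n$. By (12),
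$$G^{-1}\preceq\Pi^{-1}+\tfrac n2I+\tfrac12S^*(I)\preceq\tfrac n2(3I+\Delta).$$
For $|x|\le1$ we have $1/(3+x)\ge1/3-x/9+x^2/36$. Hence
$$r(V)\ge\frac{2p}{3n}+\frac{\|\Delta\|_F^2}{18n}-O(1/n). \tag{17}$$

**The target staircase.** Take $n_j=\max(1,\lfloor n\nu_j\rfloor)$, which has size at most $D$. Since $G_{jj}\le2/n$, we have $U_k\ge1-4p/n$, and so $g(U_k)\ge1/2-4p/n$.

If $j>k$ and $i\le n_j$, then $d_i>k$. For such $j$, it follows that
$$1/\pi_j+\theta_j\ge n(1-\nu_j/2)+n/2+n_j(1/2-4p/n)\ge3n/2-4p-1.$$
By (5),
$$\limsup r(n_1,\dots,n_p)\le2\gamma^2+\frac{\gamma}{3/2-4\gamma}\le\frac{2\gamma}3+8\gamma^2.$$
Comparing this with (17) and using Theorem 2.1, every asymptotically optimal sequence has $\limsup\mathbb E\|\Delta\|_F^2/p\le144\gamma$. It remains to choose $\gamma\le\eta/144$. ∎

### A.5 Proof of Theorem 4.3

Take $n=p$ and $\sigma=1$. We first expand $r(V)$ for small $\alpha$, uniformly in $V$ and $p$.

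For positive semidefinite matrices, write $P\approx P'$ if $(1-c\alpha^2)P'\preceq P\preceq(1+c\alpha^2)P'$, where $c$ depends only on the bound for $\|\Sigma\|$. Put
$$G_0=(\Pi^{-1}+nI/v)^{-1},\qquad \Gamma=S^*(g(S(F))).$$
Since $0\preceq\Gamma\preceq n\alpha^2I$, we have $\Theta\approx nI$. Then (13) gives $F\approx n\Pi^2$. Also $g(S(F))\approx S(F)$, so $\Gamma\approx nS^*(S(\Pi^2))$.

Next, $G^{-1}=G_0^{-1}+\Gamma$ and $\|G_0^{1/2}\Gamma G_0^{1/2}\|=O(\alpha^4)$. Hence $G_0-G\approx G_0\Gamma G_0$. Finally, the diagonal matrices satisfy $G_0^2\approx\Pi^2$. With $\Omega=\Pi^2/\operatorname{tr}\Pi^2$, we conclude that
$$\operatorname{tr}G_0-r(V)=(1+O(\alpha^2))\,\alpha^4\Big(\frac{\operatorname{tr}\Sigma^2}p\Big)^2J(V),\qquad J(V)=\frac1n\operatorname{tr}[S(\Omega)^2]. \tag{18}$$

Let $\tau=1/(14B)$, $\xi=2\tau^3$ and $k=\lfloor\tau^3p\rfloor$. Choose $\Sigma$ so that the first $k$ diagonal entries of $\Omega$ equal $\tau/k$, and the others equal $(1-\tau)/(p-k)\le1/p$. Then $\|\Sigma\|$ is bounded in terms of $\tau$.

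**The staircase.** Take $n_j=n$ for $j\le k$, and $n_j=k$ otherwise. Its size is at most $\xi np$, and
$$J=\frac kn+\Big(1-\frac kn\Big)\tau^2\longrightarrow\tau^2+\tau^3-\tau^5.$$

**Two-sided sketches.** Whitening preserves the form $LXR$. The subspace $V$ is the orthogonal sum of $\{Yb^\top\}$ and a tensor product of two subspaces, of dimensions at most $m$ and $d$. Let $P$ be the projection onto the second of them, and put $x=d/p$ and $z=m/n$. Then $\operatorname{tr}(P\Omega)\le\tau+x$, and so
$$J(V)\le z(\tau+x)^2+1/n.$$
The size constraint is $xz\le B\xi=\tau^2/7$. There are two cases.

1. If $x\le\tau^2/4$, then $z(\tau+x)^2\le\tau^2+\tau^3/2+\tau^4/16$.

2. If $x>\tau^2/4$, then $z(\tau+x)^2\le(\tau^2/7)(\tau^2/x+2\tau+x)\le\tau^2$.

Both bounds are strictly below $\tau^2+\tau^3-\tau^5$. Now fix $\alpha$ small enough in terms of $\tau$. By (18), the value of $r$ for the staircase is below that of all these two-sided sketches by a positive constant, for large $p$. Theorem 2.1 transfers this gap to the Bayes risks. ∎
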